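# Online Rounding for Node-weighted Steiner Problems Matches the Hereditary Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when a growing fractional solution to the cut relaxation of a Steiner problem must be rounded online. Let α be the hereditary integrality gap of a node-weighted graph: the largest Steiner tree gap over its subgraphs and over reweightings of its positive-weight vertices. For a graph known in advance and terminals of weight zero, we give a randomized polynomial-time algorithm that loses a factor of O(α) in expectation against an oblivious adversary. This is optimal up to a constant on every class closed under subgraphs and such reweightings. The algorithm handles Steiner tree, Steiner forest, all proper functions, and their prize-collecting variants. A deterministic version loses 2^{O(α)}, so a constant hereditary gap always permits constant-factor online rounding. We also characterize α combinatorially up to a constant. The resulting loss is O(1) on node-weighted planar graphs, Θ(h) on graphs with no subdivision of K_h, and Θ(log Δ) on graphs of maximum degree Δ.

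## 1 Introduction

A standard way to design an online network design algorithm is to maintain a fractional solution to a linear program (LP) and round it as it grows [2,7]. The first step costs only a factor of O(log n) on an n-vertex graph. For Steiner problems, the second step has been the obstacle. Naor, Panigrahi, and Singh [18] introduced auxiliary LPs for node-weighted (NW) Steiner tree because they could not round the natural one without a polynomial loss. Hajiaghayi, Liaghat, and Panigrahi [11] left open whether the prize-collecting (PC) Steiner tree LP can be rounded online. They bypassed the question with a reduction that loses an extra logarithmic factor. In this paper, we ask whether online rounding is any harder than offline rounding.

Offline, the cut LP has a constant gap in edge-weighted (EW) graphs [1,9] and in NW graphs excluding a fixed minor [8]. Online, O(log k)-competitive algorithms for k demands are known for EW Steiner tree [13] and forest [3], and an O(log n)-competitive algorithm is known for NW Steiner forest in minor-free graphs [10]. These algorithms ignore any supplied fractional solution, and they can lose a logarithmic factor even when it is integral.

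For general NW graphs, Borst, Eliáš, and Venzin [6] obtained a competitive ratio of O(log k log n), with penalties, through an auxiliary facility location problem. Closest to our work, Koutsoutis, Lerner, Levin, and Yu [16] round the natural LP with loss O(log k) by sampling vertices and then connecting greedily, and derive online algorithms from this scheme. Their analysis charges the fractional solution once per distance scale, so it loses a logarithm even in planar graphs. Online rounding has also been studied recently for structured hitting set problems [4,12].

**Our Techniques and Contributions.** For a graph G with vertex weights w, let α = α(G,w) ≥ 1 be the supremum of the integrality gap of the cut LP over Steiner tree instances on subgraphs of G, with weights that vanish wherever w does. Throughout, G is known in advance, demands are proper functions whose terminals have weight zero, and the adversary is oblivious (see Section 2).

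**Theorem 1.** *There is a randomized polynomial-time online rounding algorithm with expected loss O(α) on every node-weighted graph, and a deterministic one with loss 2^{O(α)}. Neither needs to know α.*

No online algorithm can beat the offline gap. Hence, on any class closed under subgraphs and the reweightings above, the best randomized online loss is within a constant factor of the offline gap of the class. We do not know whether O(α) can be achieved deterministically.

The proof uses a combinatorial parameter. Call (G,w) *(a,b)-sparse* if the following holds for every set Q of positive-weight vertices: every family of disjoint connected vertex sets, each avoiding Q and having more than a neighbors in Q, has at most b|Q| members.

**Theorem 2.** *On (a,b)-sparse graphs, the randomized algorithm has loss O(1 + a + log(1+b)) and the deterministic algorithm has loss O((1+a)(1+b)). Moreover, α = Θ(κ), where κ is the least positive integer for which (G,w) is (κ,2^κ)-sparse.*

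| Graphs | (a,b) | Randomized | Deterministic |
|---|---|---|---|
| EW | (0,2) | O(1) | O(1) |
| NW, planar | (2,2) | O(1) | O(1) |
| NW, no subdivision of K_h | (h−1, O(h²)) | Θ(h) | O(h³) |
| NW, maximum degree Δ | (0,Δ) | Θ(log Δ) | O(Δ) |

**Table 1.** The loss of online rounding. The lower bounds hold even offline. The last row gives O(log n) in general graphs.

**Corollary 1.** *A subgraph-closed class of graphs with arbitrary vertex weights admits online rounding with constant loss if and only if it excludes all subdivisions of some K_h. In that case the rounding can be deterministic.*

**Corollary 2.** *Theorems 1 and 2 give the same losses for the prize-collecting LP. Consequently, online NW PC Steiner forest has a randomized O(α log n)-competitive algorithm, and a deterministic O(log n)-competitive algorithm in planar graphs.*

The planar bound improves the O(log² n) of [11,6] and is optimal by [13].

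Our algorithm has two parts. The first looks only at the fractional solution and plants *seeds* where that solution is concentrated. This is the only part whose cost depends on the graph, and the only part that samples vertices (an idea also used in [16]).

The second part is deterministic. It grows and merges clusters, using moats as in [1,9] and levels as in [3]. We show that on *every* graph it costs only a constant times the fractional cost plus the cost of the seeds. The difficulty is that the same fractional mass may justify growth at many scales. We show that such reuse makes the purchased forest branch, turn, or run alongside other mass. Each of these can happen only to a bounded total extent over all scales. This accounting is inspired by Jones's traveling salesman theorem [14] and uses the truncated variation of a path [17]. We prove everything we need about both.

## 2 Online Rounding and Sparse Graphs

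Let G = (V,E) have n vertices and weights w ≥ 0. For S ⊆ V, let δ(S) be the set of vertices outside S that have a neighbor in S. For x ∈ [0,1]^V, write x(S) = Σ_{v∈S} x_v and cost(x) = Σ_v w_v x_v.

**Problem.** A *demand* is a proper function [9]. This is a function f: 2^V → {0,1} with f(∅) = 0, f(S) = f(V∖S), and f(S∪S′) ≤ max{f(S), f(S′)} for disjoint S, S′. We assume that f can be evaluated in polynomial time and, as in [11], that every *terminal* (a vertex v with f({v}) = 1) has weight zero. A vector x *satisfies* f if x(δ(S)) ≥ f(S) for all S. For Steiner tree, f(S) = 1 when S splits the terminal set. For Steiner forest, each pair gives one such demand.

An EW instance is modeled by subdividing each edge with a vertex that carries its weight and fractional value. Original vertices get weight 0 and value 1, and f ignores the new vertices.

**Online Setting.** In round i, we receive a demand f_i and a vector x^i ≥ x^{i−1} that satisfies it. We must irrevocably buy vertices so that the indicator vector of the purchased set satisfies f_i. The input does not depend on our random choices. An algorithm has *loss* γ if its expected total cost after each round i is at most γ·cost(x^i).

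We first show that a small gap forces sparsity.

**Lemma 1.** *Let L be a positive integer. If (G,w) is not (4L, 2^{2L+2})-sparse, then α ≥ L/4.*

*Proof.* Take Q and a family that violate sparsity, and form their bipartite adjacency graph. Run breadth-first search in each component from a vertex of Q. The neighbors of a set lie in two layers, so we can assign it to a layer containing at least 2L of them. Some layer Q′ ⊆ Q is assigned more than 2^{2L+2}|Q′| sets. It is not a first layer, since |Q′| ≥ 2.

The search paths from the start vertex to Q′, with Q′ removed, form a connected *core* adjacent to all of Q′. The core uses at most |Q′| of the assigned sets. Call the other assigned sets *tests*. Their number is p ≥ 2^{2L+1}|Q′|.

Each test chooses 2L neighbors in Q′. Give v ∈ Q′ a weight equal to the number of tests that chose it, and give all other vertices weight zero. Each test then independently keeps a uniformly random L of its choices. Our subgraph consists of the core, the tests, Q′, the edges from Q′ to the core, and the edges from each test to its kept vertices. Put one terminal in the core and one in each test. Setting x = 1/L on Q′ and x = 1 elsewhere is feasible and costs 2p.

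An integral solution contains a kept vertex of every test. Fix Z ⊆ Q′ of weight at most Lp/2. At least p/2 tests have at most L choices in Z, and each of these keeps no vertex of Z with probability at least 4^{−L}. So Z serves all tests with probability at most exp(−4^{−L}p/2) < 2^{−|Q′|}. By a union bound, for some outcome every integral solution costs more than Lp/2. ∎

Section 3 proves the two losses in Theorem 2. The remaining claims of the introduction follow from them.

*Proof of Theorem 1 and of α = Θ(κ).* Lemma 1 gives κ = O(α), which yields Theorem 1. Sparsity passes to subgraphs and to weights of smaller support. Running the randomized algorithm for one round therefore gives α = O(κ). ∎

*Proof of Table 1 and Corollary 1.* If positive-weight vertices have degree at most Δ, the graph is (0,Δ)-sparse. This covers the first and last rows. In a planar graph, p sets with at least three neighbors each in Q satisfy 3p ≤ 2(p+|Q|).

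Suppose G has no subdivision of K_h, and consider sets with at least h neighbors in Q. Assign to each set in turn a pair of its neighbors that has not been assigned before, and join the pair by a path through the set. Such a pair exists, since otherwise the earlier paths form a subdivision of K_h. The pairs form a graph on Q with no subdivision of K_h. Such a graph has O(h²|Q|) edges [5,15].

For the lower bounds, apply Lemma 1 to the complete bipartite graph with 4L+1 vertices on one side and 2^{2L+3}(4L+1) on the other. It has degree 2^{O(L)} and no K_{4L+3} minor. Lemma 1 also applies to its subdivisions, which gives the "only if" part of Corollary 1. ∎

*Proof of Corollary 2.* The PC LP has constraints x(δ(S)) ≥ f_i(S)(1−z_i) and charges π_i z_i for the penalty π_i of demand i. As in [11], we pay the penalty if z_i ≥ 1/2 on arrival. Otherwise we pass f_i and min{1,2x} to the rounding algorithm. This loses only another factor of 2. For Steiner forest, a monotone fractional solution of cost O(log n) times the optimum can be maintained deterministically in polynomial time [11, Section 2]. ∎

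## 3 An Asymptotically Optimal Rounding Algorithm

Rescale so that every positive weight is at least n. A *scale* is a power of two. Set A = 2^{16} and M = 128A. The small absolute constant ε > 0 is fixed at the end. Write μ(S) = Σ_{v∈S} w_v x_v for the current fractional *mass* of S.

Let D(u,v) be the least weight of a u–v path, counting both ends, so that D(v,v) = w_v. Let e(u,v) = D(u,v) − w_u. Both satisfy the triangle inequality. "Distance" means D. Put B(u,t) = {v : D(u,v) ≤ t} and diam U = max_{u,v∈U} D(u,v). A set is *t-separated* if its distinct members are at distance more than t.

### 3.1 Planting Seeds

A *seed* is a pair (c,ρ), where c is a vertex and ρ ≥ max{1,w_c} is a scale, called its *radius*. Seeds are never removed. For a scale t ≥ 1, define

Γ(u,t) = {v ∈ B(u,t) ∪ δ(B(u,t)) : w_v ≥ t/M}.

Call u *t-rich* if x(Γ(u,t)) ≥ ε. At the start of each round we plant seeds so that two properties hold.

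- **(S1)** If U misses B(c,ρ) for every seed with ρ ≤ 16 diam U, then μ(U) ≤ ε diam U.
- **(S2)** If u is t-rich, then some seed has ρ ≥ t and e(c,u) ≤ 3t.

**Lemma 2.** *Property (S1) can be maintained deterministically with total radius at most 32 cost(x)/ε.*

*Proof.* Let η = ε/4. We record pairs (c,ρ) and plant the seed (c,2ρ) for each. A vertex is *t-covered* if it lies in B(c,ρ) for a recorded pair with ρ ≤ t. It is *t-near* if it lies in B(c,2ρ) for such a pair. Mass arrives *fresh* and may later become *stale*. We maintain the following invariant for all vertices u and scales t ≥ 1.

**(I)** The vertices of B(u,t) that are not 2t-covered carry stale mass at most ηt.

Suppose that for some (u,t), the set X of vertices of B(u,t) that are not 4t-near has fresh mass at least ηt. Make exactly ηt of this mass stale and record (u,t). The newly stale mass is t-covered, so (I) can now fail only at scales t′ ≤ t/4. Go through these scales in increasing order, and record (u′,t′) as long as (I) fails for some u′. This restores (I).

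For each such repair, let X′ be the set of vertices that were counted in the violation. It has stale mass more than ηt′ and contains some p ∈ X. The sets X′ are disjoint, because X′ is covered for all later repairs.

Every q ∈ X′ has D(p,q) ≤ 2t′, so q ∈ B(u,2t). Moreover, q was not 4t-covered before (u,t) was recorded. A recorded ball of radius at most 2t′ cannot contain q, and one of radius in (2t′,4t] containing q would have made p 4t-near. By (I) for (u,2t), the sets X′ together carry stale mass at most 2ηt + ηt. Hence the repairs have total radius at most 3t. We have recorded radius at most 4t while making ηt mass stale, which gives the stated bound.

Repeat until no such (u,t) exists. Each pair is used at most once. Now let U be as in (S1), with positive mass, and let t be the least scale with t ≥ diam U. No vertex of U is 4t-near, so μ(U) ≤ 2ηt ≤ ε diam U. ∎

**Lemma 3.** *On an (a,b)-sparse graph, (S2) can be maintained with expected total radius O((1+a+log(1+b)) cost(x)/ε), or deterministically with total radius O((1+a)(1+b) cost(x)/ε). The values a and b need not be known.*

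*Proof.* For each scale t, greedily maintain a maximal set of t-rich *centers* u whose balls B(u,t) are disjoint. Each vertex v has a threshold ξ_v. The thresholds are independent and uniform in (0,1] in the randomized version, and equal to 1 in the deterministic version. We also keep a rate L, initially 1.

For a center (u,t), let p_{u,t}(L) be the probability that ξ_v > Lx_v for all v ∈ Γ(u,t), where x is taken at the time the center was selected. Let Ψ(L) = Σ t·p_{u,t}(L), summed over all centers so far. In each round, after selecting the new centers, do the following.

1. Double L until Ψ(L) ≤ 4ML·cost(x).
2. For each positive-weight v with ξ_v ≤ Lx_v, plant a seed at v whose radius is the least scale at least Mw_v, unless this was done before.
3. For each new center (u,t) such that Γ(u,t) contains no vertex from step 2, plant (u,t).

Every t-rich vertex is within distance 2t of a center, so (S2) holds. The centers and L do not depend on the thresholds drawn. Step 2 plants expected radius at most 2ML·cost(x) in total. Over the rounds that end with a given value of L, step 3 plants expected radius at most 4ML·cost(x). So the total is O(L·cost(x)) for the final L, and it remains to bound L.

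Fix L ≥ L₀ = 4(a+1)/ε. Call a center *risky* if, when it was selected, every v ∈ Γ(u,t) had x_v < 1/L. Other centers have p_{u,t}(L) = 0. For a scale t, form a random set Q by including each v with w_v ≥ t/M independently with probability min{1,Lx_v}.

By Chebyshev's inequality, a risky center has |Q ∩ Γ(u,t)| > a with probability at least 1/2. Its ball then either meets Q, or avoids Q and has more than a neighbors in Q. The balls are disjoint and connected, so at most (b+1)|Q| centers are of this kind. Taking expectations and summing over t gives

Σ_{risky (u,t)} t ≤ 4M(b+1)L·cost(x).

In the randomized version, p_{u,t}(L) ≤ exp(−εL). So the doubling stops once L ≥ max{L₀, ln(b+1)/ε}. In the deterministic version, Ψ is nonincreasing and Ψ(L₀) ≤ 4M(b+1)L₀·cost(x). So the doubling stops once L ≥ (b+1)L₀. ∎

The losses in Theorem 2 follow from Lemmas 2 and 3 and the next result, which holds for every graph.

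**Theorem 3.** *For a sufficiently small absolute constant ε, the following holds. Given seeds of total radius σ that satisfy (S1) and (S2) in every round, the deterministic algorithm below satisfies all demands at cost O(cost(x) + σ).*

### 3.2 Algorithm

We maintain an abstract forest F whose *nodes* are labeled by vertices of G. Adjacent nodes have equal or adjacent labels, and a vertex may label many nodes. We apply w, D and e to nodes through their labels. We buy every label, so the weight of F bounds our cost.

The trees of F are called *clusters*. Each has a *level*, which is a scale. Initially there is one cluster of level 1 for each component of the zero-weight vertices, namely a spanning tree of that component. A new seed (c,ρ) becomes a one-node cluster of level ρ. The *region* of a cluster is the set of vertices v with e(m,v) at most its level, for some node m of the cluster.

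The *block* of a cluster is the set of zero-weight vertices whose initial nodes it contains. A cluster is *active* if the current demand f has value 1 on its block. The blocks and the positive-weight singletons partition V. If no cluster is active, then every S with f(S) = 1 splits a block, so δ(S) contains a purchased vertex. The round then ends. Otherwise we perform a *step*.

**Exploring.** Let C be an active cluster of least level r. Call C and the clusters of level less than r *small*, and all other clusters *large*. A vertex is *free* if it lies in the region of a small cluster. Let dist(v) be the least total weight of non-free vertices on a path from C to v. Set

Y = {v : dist(v) ≤ r}, H = {v ∈ δ(Y) : w_v > r/2}.

The non-free vertices of Y are *swept* by the step.

We build a tentative tree T, rooted at a node of C, in which every vertex of Y has a *representative* node. To *open* a small cluster, hang from it a separate copy of a lightest path to each vertex of its region that has no representative yet. The last node of that path becomes the representative. Start with T = C and open C.

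While some vertex of Y has no representative, take a path attaining its value of dist. Let v be the first vertex on it without a representative, and let u be the preceding vertex.

- If v is not free, attach a *single* node labeled v to the representative of u.
- If v is free, it lies in the region of an unopened small cluster C′. Attach C′ to the representative of u by a copy of a lightest path from v to C′, and open C′.

The function dist is constant on each region of a small cluster. Hence the single nodes above the representative of v, including itself, have total weight dist(v). All labels of T lie in Y, and the copied paths into and out of C′ each add weight at most its level.

To *buy* a root path of T is to add its new nodes and edges to F. This unites C with the clusters that the path meets. Buying ℓ root paths that end at leaves or representatives adds weight at most

2ℓr + 2 Σ level(C′),  (1)

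where C′ ranges over the clusters other than C that they meet. Indeed, each successive path adds single nodes of weight at most r, at most one path out of a cluster met earlier, and at most two paths for each newly met cluster.

The *long-path decomposition* of a rooted tree continues each node to a child with the heaviest downward path. In this decomposition of T, the *strands* are the path containing the root and all other paths of weight more than 8r. Let ℓ be their number, and let W be the weight of the root strand, which is the heaviest. The union of the strands is a union of ℓ root-to-leaf paths. Furthermore,

every y ∈ Y has e(m,y) ≤ 8r for some strand node m.  (2)

**Acting.** Apply the first of the following rules that is applicable.

1. **Merge.** Suppose e(m,z) ≤ Ar for a node m of a large cluster and some z ∈ Y ∪ δ(Y). Buy the root path to the representative of z, or of a neighbor of z in Y. Join it to m by a copy of a lightest m–z path. The large cluster keeps its level.
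2. **Dock.** Suppose e(c,y) ≤ 3t for a seed (c,ρ), a vertex y ∈ Y, and a scale t with 2r ≤ t ≤ ρ and t ≤ max{64Ar, W/128}. Buy the root strand and the root path to the representative of y. Join that representative to the seed's node by a copy of a lightest path. The seed's cluster, which is large, keeps its level.
3. **Grow.** Buy all strands, and give the resulting cluster level Ar.

The level of the cluster containing a given node never decreases. Every node weighs at most A times that level. In particular, every vertex of Y weighs at most Ar.

### 3.3 Analysis

We index growth steps by g and write r_g, ℓ_g, Y_g, H_g for their data. Let ν_g be the mass μ at the time of g, restricted to the swept vertices. Let h_g be the value of x(H_g) at that time.

**Lemma 4.** *Every growth step g, with r = r_g, has the following properties.*

*(i) r ≤ 2ν_g(V) + r h_g.*

*(ii) If diam U ≤ Ar/16, then ν_g(U) ≤ ε diam U.*

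*(iii) No vertex of Y_g is t-rich for a scale t with 2r ≤ t ≤ max{64Ar, W/128}.*

*(iv) Let m be a strand node of g, and let g′ be a later growth step. Every v swept by g′ has e(m,v) > A·min{r, r_{g′}}. If r_{g′} = r, then every y ∈ Y_{g′} has e(m,y) > Ar.*

*Proof.* (i) For 0 ≤ θ < r/2, let S_θ = {v : dist(v) ≤ θ}. Since no merge applies, S_θ contains no label of a large cluster. It is therefore a union of blocks of small clusters and positive-weight singletons. Among these, only the block of C has f = 1, by the choice of C. Properness gives f(S_θ) = 1, so x(δ(S_θ)) ≥ 1.

A vertex v ∈ δ(S_θ) is not free and satisfies dist(v) − w_v ≤ θ < dist(v). It is thus either swept or in H_g, and it lies in δ(S_θ) for an interval of θ of length at most w_v. Integrating over θ gives (i).

(ii) We may assume that U consists of swept vertices. Suppose v ∈ U ∩ B(c,ρ) for a seed with ρ ≤ Ar. If the seed's cluster is small, then v is free. If it is large, a merge applies. Both are impossible, so (S1) applies to U.

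(iii) Otherwise (S2) would allow a dock.

(iv) At the time of g′, the cluster of m has level at least Ar. If it is small, then e(m,v) > Ar because v is not free. If it is large, then e(m,y) > Ar_{g′} for all y ∈ Y_{g′}, because no merge applies. It is large when r_{g′} = r. ∎

By (2) and (iv), growth steps of the same level have disjoint sets Y_g. By (i), r_g ≤ 2 cost(x). Merges and docks reduce the number of clusters. Hence the algorithm terminates in polynomial time.

From now on, F, x and μ denote their final values. Let Λ be the weight of F and let R = Σ_g r_g. Root each tree of F and fix its long-path decomposition. Call a decomposition path *s-long* if it weighs more than s, and let N(s) count these paths. Summing over all scales,

Σ_s s·N(s) ≤ 2Λ.  (3)

**Lemma 5.** *We have Σ_g ℓ_g r_g ≤ 2R + Λ/4 and Λ = O(cost(x) + σ + R).*

*Proof.* Call a neighbor v of a node u *s-deep* if some path of F of weight more than s starts at v and avoids u. Let β_s(u) be the number of s-deep neighbors. Apart from the parent of u and its successor on its decomposition path, each is the top of an s-long path. So Σ_u (β_s(u) − 2)⁺ ≤ N(s).

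Consider a growth step of level r, and put s = 8r. A node at which j ≥ 1 strands are attached has at least j+1 children in T that are s-deep. Its parent in T is also s-deep, unless the node is the highest attachment node of the root strand. The strands thus contribute at least ℓ_g − 2 to the sum. Steps of the same level have disjoint strands, so Σ_{g: r_g=r} (ℓ_g − 2) ≤ N(8r). The first claim follows from (3).

Call a dock *far* if t > 64Ar, so that W ≥ 128t. A far dock gives the seed's node a new neighbor that is 32t-deep, since a path from it can follow half of the root strand. Also t ≤ ρ. Therefore

Σ_{far docks} t ≤ 4σ + Σ_t t·N(32t) ≤ 4σ + Λ/16.

Now consider the weight of F plus 200A times the sum of the levels of the clusters. Initially this is O(n), and a seed adds O(ρ). By (1), it does not increase in a merge or in a dock that is not far. It increases by at most 3t in a far dock, and by at most 2ℓ_g r_g + 200A²r_g in a growth step. Thus

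Λ ≤ O(n + σ + R) + 3Λ/16 + Λ/2.

If no step is ever performed, then Λ ≤ σ. Otherwise some zero-weight component is active at the first step. Its neighbors have positive weight and total value at least 1, so cost(x) ≥ n. ∎

It remains to bound R, and by Lemma 4(i) it suffices to bound Σ ν_g(V) and Σ r_g h_g. Until ε is fixed, the constants hidden in O(·) do not depend on it.

**Covers.** An *s-cover* is a family 𝒰 of vertex sets, each a singleton or of diameter at most s, whose union contains all labels of F. Its *price* is

ε Σ_{U∈𝒰} diam U + μ(V ∖ ⋃𝒰).

Let Φ(s) be the least price of an s-cover. Then Φ is nonincreasing and lies between 0 and Φ₀ = εΛ + cost(x). So for every positive integer j,

Σ_s (Φ(s) − Φ(2^j s)) ≤ jΦ₀.  (4)

We will bound Φ(s) − Φ(s′) from below by modifying an optimal s-cover. Every set that we delete will be contained in a set that we add. We use two facts.

- **(F1)** The sets that meet a path of F have a union whose diameter is at most the sum of their diameters. This holds because consecutive sets along the path intersect or contain adjacent vertices.
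- **(F2)** Let ν ≤ μ be supported on X, with ν(U) ≤ ε diam U for all U ∈ 𝒰. Then the sets meeting X and the uncovered vertices of X contribute at least ν(X) to the price.

**Lemma 6.** *Σ_g r_g h_g = O(cost(x) + ε(Λ+R)).*

*Proof.* For a step of level r, the *class* of v ∈ H_g is the least scale t ≥ max{w_v, 8Ar}. Since w_v > r/2, we have w_v ≥ 8t/M. Call a class t *ordinary* for g if t ≤ W/2048 and the union of the strands has diameter at least 3t.

*Classes that are not ordinary.* Let τ ≥ 8Ar be the least such class. Either τ = 8Ar or τ/2 is ordinary, so Lemma 4(iii) applies at scale 8τ.

If the strands have diameter less than 3τ, then by (2) one ball of radius 8τ around a strand node contains Y_g. Otherwise W < 2048τ, and each strand splits into O(1) subpaths of weight at most 2τ. In both cases O(ℓ_g) such balls cover Y_g. Their centers are not 8τ-rich, so these classes contribute O(εℓ_g) to h_g. By Lemma 5, their total contribution is O(ε(Λ+R)).

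*Ordinary classes.* Fix r and t, and consider the steps of level r for which t is ordinary. Call a vertex of class t *popular* if it lies in H_g for at least 64 of these steps. Over all r and t, the other vertices contribute at most

Σ_v x_v Σ_{r<2w_v} 64r = O(cost(x)).

For each of the steps, let U_g be a maximal 5t-separated set among the vertices of Y_g adjacent to a popular vertex of H_g. Its members are not 8t-rich, so popular vertices contribute at most ε|U_g| to h_g. Put q = Σ_g |U_g|.

Each u ∈ U_g is within distance t/4 of a strand node m. Follow the strands from m toward a node at distance at least t from m, and stop at the first such node. This gives a path of diameter at least t. In an optimal r-cover, the sets meeting this path lie in B(u,2t). No set meets two of the q paths. For one step this follows from 5t-separation, and for different steps from Lemma 4(iv). By (F1), these sets have total diameter at least qt.

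By popularity, every member of ⋃U_g has at least 64 members within distance 7t. A maximal 14t-separated subset J of ⋃U_g therefore has |J| ≤ q/64. Replace the sets above by the balls B(u,16t) for u ∈ J. This saves at least ε(qt − 32t|J|) ≥ εqt/2. So the popular vertices contribute at most

εqr ≤ 2(r/t)(Φ(r) − Φ(32t)).

Write t = 2^j r and sum using (4). The total is at most Σ_{j≥0} 2^{1−j}(j+5)Φ₀ = O(Φ₀). ∎

To handle the swept mass, we first show that the paths of F are nearly straight outside a small set of corners.

**Lemma 7.** *There are sets Z_s of nodes, one for each scale s, with Σ_s s|Z_s| ≤ 8Λ and the following properties. Every node heavier than s is in Z_s. If p, m, p′ occur in this order on a path of F that avoids Z_s, then*

*D(p,m) + D(m,p′) ≤ D(p,p′) + 11s.*

*Proof.* On a decomposition path P, choose a subsequence of nodes that includes both ends. Choose it to maximize the sum of the distances between consecutive chosen nodes, minus s times the number of chosen interior nodes. Let V_P(s) be the maximum and k_P(s) that number. Then

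0 ≤ V_P(s) ≤ 2w(P), V_P(s/2) ≥ V_P(s) + s·k_P(s)/2.

Hence Σ_s s·k_P(s) ≤ 4w(P). Let Z_s consist of the chosen nodes of the s-long paths. With (3), this gives the size bound.

Inserting a node into the subsequence increases the sum of distances by at least its weight, so every node heavier than s is chosen. If p, m, p′ lie strictly between consecutive chosen nodes, inserting all three cannot help. This gives the required inequality with 3s in place of 11s. If m coincides with p or p′, use w_m ≤ s instead.

A general path avoiding Z_s contains no top of an s-long path, so it meets at most one such path. If it meets none, it weighs at most 2s and the inequality is immediate. Otherwise it consists of a segment between consecutive chosen nodes and at most two descending ends, each of weight at most s. Move p, m, p′ along the path to the nearest nodes of the segment. This decreases the left side by at most 4s and increases D(p,p′) by at most 4s. ∎

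**Lemma 8.** *Σ_g ν_g(V) = O(cost(x) + ε(Λ+R)).*

*Proof.* For v in the support of ν_g, let d_g(v) be its distance to the nearest strand node of g.

*Remote vertices.* Suppose d_g(v) > 16r_g. By (2), some strand node m has e(m,v) ≤ 8r_g and 8r_g < w_m ≤ Ar_g. A node plays this role in at most one step, because any later step having it on a strand has level at least w_m.

Fix r, and let ν be the total mass of such vertices over the steps of level r. By (2) and Lemma 4(iv), vertices swept by different steps of level r are at distance more than r. So ν ≤ μ, and by Lemma 4(ii), (F2) applies to an optimal r-cover. Add the balls B(m,3w_m) for the nodes m above, and delete the sets meeting the support of ν. This gives

ν(V) ≤ Φ(r) − Φ(8Ar) + 6ε Σ w_m.

By (4), the sum over r is O(Φ₀).

*The remaining vertices.* Say that g sweeps v *at scale d* if d ≤ d_g(v) < 2d and d_g(v) ≤ 16r_g. Then r_g ≥ d/16. By Lemma 4(iv), vertices swept at scale d by different steps are at distance more than 4000d. Let λ_d be the total mass swept at scale d. It follows that λ_d ≤ μ, and by Lemma 4(ii),

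λ_d(U) ≤ ε diam U whenever diam U ≤ 160d.  (5)

Fix d and put s = d/16. For v swept at scale d, let m(v) be the nearest strand node of its step. Walk from m(v) along its strand in both directions, stopping at the first node at distance more than 14d from m(v). Call v *good* if both walks find such a node and neither visits Z_s. In that case let γ(v) be the path traversed. Its nodes weigh at most s, and they lie within distance 14d + s of m(v).

*Vertices that are not good.* Such a vertex v is within distance 16d of a strand node z of one of two kinds. Either z is an end of a strand, or z equals or neighbors on its strand a node z′ ∈ Z_s with e(z′,v) ≤ 16d. By Lemma 4(iv), a given z′ arises in this way from only one step. So the number of nodes z is at most

3|Z_s| + 2 Σ_{g: 16r_g ≥ d} ℓ_g.

By (5), each accounts for mass at most 32εd. By Lemmas 5 and 7, the sum over d is O(ε(Λ+R)).

*Good vertices.* Let I be a maximal 6d-separated set of good vertices. The balls B(u,6d) for u ∈ I cover all good vertices. Call u ∈ I *crowded* if B(u,34d) contains at least 300 members of I. Put G_d = Φ(s) − Φ(128d). We modify an optimal s-cover in two separate ways.

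*Crowded members.* Let J be a maximal 74d-separated set of crowded members. For every u′ ∈ I, follow γ(u′) from m(u′) to the first node at distance at least d/4 from m(u′). By (F1), the sets meeting this subpath have total diameter at least d/4. They lie in B(u′,3d), and these balls are disjoint.

For each u ∈ J, replace all sets contained in B(u,37d) by that ball. These balls are also disjoint, and each replacement saves at least ε(75d − 74d). Thus εd|J| ≤ G_d. The balls B(u′,6d) around crowded members are covered by the balls B(u,80d) for u ∈ J. By (5), their union has λ_d-mass at most 160G_d.

*Other members.* By greedy coloring, the remaining members of I split into 300 sets that are 34d-separated. Take one of these sets. For each u in it, define

X_u = B(u,6d) ∩ supp λ_d,  U_u = B(u,7d) ∪ ⋃{sets meeting γ(u)}.

Add U_u, and delete the sets that meet γ(u) or X_u. Since U_u ⊆ B(u,17d), the changes for different u do not interact.

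The vertices of X_u are swept by the same step as u, so they are at distance at least d from γ(u). The sets meeting γ(u) have diameter at most s, so none of them meets X_u. Let S be the total diameter of the sets meeting γ(u). We claim that

diam U_u ≤ S.  (6)

Given (6), the sets meeting γ(u) pay for U_u. By (5) and (F2), the change then saves at least λ_d(X_u).

To prove (6), let m = m(u), and let p and p′ be the ends of γ = γ(u). By (F1), any two vertices in sets meeting γ are within distance S. In particular S > 14d, which handles two vertices of B(u,7d).

It remains to consider z ∈ B(u,7d) and a vertex y in a set meeting, say, γ[p,m]. Let S₁ be the total diameter of the sets meeting γ[p,m]. Then D(y,z) ≤ S₁ + 9d. Let γ′ be the part of γ[m,p′] after its last node within distance d of m. Its diameter is at least 14d − d − s > 9d. By Lemma 7, its nodes are at distance more than d − 11s > s from γ[p,m]. So no set meets both γ′ and γ[p,m], and (F1) gives S ≥ S₁ + 9d. This proves (6).

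Each of the 300 sets therefore satisfies Σ_u λ_d(X_u) ≤ G_d. Together with the crowded members, the good vertices at scale d have mass at most 460G_d. By (4), the sum over d is O(Φ₀). ∎

*Proof of Theorem 3.* By Lemmas 4(i), 5, 6 and 8, there are absolute constants C₁ and C₂, independent of ε, such that

R ≤ C₁(cost(x) + ε(Λ+R)),  Λ ≤ C₂(cost(x) + σ + R).

Take ε = 1/(2C₁(C₂+1)). Substituting the second inequality into the first gives R = O(cost(x) + σ), and hence Λ = O(cost(x) + σ). The algorithm does not know the number of rounds, so this bound holds after every round. ∎

## References

1. A. Agrawal, P. Klein, and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 24(3), 1995.
2. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Trans. Algorithms*, 2(4), 2006.
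3. P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. In *STOC*, 1997.
4. S. Bhore, A. Gupta, and A. Kumar. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293, 2026.
5. B. Bollobás and A. Thomason. Proof of a conjecture of Mader, Erdős and Hajnal on topological complete subgraphs. *European J. Combin.*, 19, 1998.
6. S. Borst, M. Eliáš, and M. Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. In *SODA*, 2025. arXiv:2410.18542.
7. N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34(2), 2009.
8. E. Demaine, M. Hajiaghayi, and P. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Trans. Algorithms*, 10(3), 2014.
9. M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2), 1995.
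10. M. Hajiaghayi, V. Liaghat, and D. Panigrahi. Online node-weighted Steiner forest and extensions via disk paintings. In *FOCS*, 2013.
11. M. Hajiaghayi, V. Liaghat, and D. Panigrahi. Near-optimal online algorithms for prize-collecting Steiner problems. In *ICALP*, 2014.
12. D. Hathcock, A. Subramanian, S. W. Umboh, and M. Zlatin. Weighted and unweighted online connectivity augmentation via geometric hitting set. arXiv:2611.08570, 2026.
13. M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4(3), 1991.
14. P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102, 1990.
15. J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 5, 1996.
16. J. Koutsoutis, J. Lerner, R. Levin, and J. Yu. Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807, 2026.
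17. R. Łochowski. On truncated variation of Brownian motion with drift. *Bull. Pol. Acad. Sci. Math.*, 56, 2008.
18. J. Naor, D. Panigrahi, and M. Singh. Online node-weighted Steiner tree and related problems. In *FOCS*, 2011.
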